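# A SHORT PROOF OF ROBINSON'S STABILITY THEOREM FOR LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that a complete local minimizing set survives small perturbations, with a continuous optimal value and a closed solution multifunction at the base parameter. His main assumptions are that the localizing set has compact closure, that the objective is jointly lower semicontinuous over that closure, and that it is epi-upper semicontinuous at one minimizer. We obtain these conclusions from one closed set, one application of the tube lemma, and the Weierstrass theorem. The proof works in arbitrary topological spaces. We also prove his assertions of finiteness and properness, except in one degenerate case, impossible in a connected space, where they are false.

AMS (MOS) Subject Classification: 90C31, 49J45

Key Words: Local minimizers, stability, epi-continuity, maximum theorem, tube lemma.

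## SIGNIFICANCE AND EXPLANATION

To follow a local solution as the data of a problem change, one can minimize over a fixed compact region around it. Two things must then be ruled out: the optimal value might drop abruptly, and the minimizers might move to the edge of the region, where they need not be local solutions. These possibilities are commonly treated by separate arguments. Under Robinson's assumptions, a single covering by two open sets excludes both.

## 1. Introduction.

Does a set of local minimizers persist when the function being minimized is slightly changed? A basic answer is Theorem 4.3 of Robinson's paper [10], which grew out of his earlier report [9]. It belongs with Berge's maximum theorem [2] and with the convergence theorems for minima under epi-convergence [1], [4]. Later local versions of the maximum theorem appear in [3, Prop. 4.4] and [5].

Here we give a direct proof of Robinson's theorem. We enclose the graph of the solution multifunction in a closed set that agrees with it at the base parameter. This set is where the objective does not exceed the upper semicontinuous envelope of the optimal value. Closedness of the multifunction is then immediate, and one use of the tube lemma controls both the location of the minimizers and their value.

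The ingredients are classical, and only their arrangement is offered as a contribution. The closed set is a variant of the level set in [10, Prop. 3.2]. The covering is modeled on the usual proof that the intersection of a closed multifunction with a compact-valued upper semicontinuous one is upper semicontinuous [2, p. 112]. We add a condition on the objective value to one of the two open sets, which removes the need for a separate proof that the optimal value is lower semicontinuous.

Section 2 gives the definitions and three textbook facts, with proofs. Section 3 contains the theorem and identifies the degenerate case that must be excluded from Robinson's finiteness and properness assertions. Section 4 compares the proof with earlier ones.

## 2. Semicontinuity and compactness.

Let $P$ and $X$ be topological spaces, let $p_0\in P$, and let $f:P\times X\to(-\infty,+\infty]$. No separation axiom is assumed, even for compact sets. We write $N(p)$ for the family of neighborhoods of $p$, and lsc and usc for lower and upper semicontinuous. A function into $(-\infty,+\infty]$ is *proper* if it is finite somewhere. As in [10], upper limits include the limit point:

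$$\limsup_{q\to p}\alpha(q):=\inf_{U\in N(p)}\ \sup_{q\in U}\alpha(q).$$

The following terms have the same meaning as in [10].

DEFINITION 2.1: The function $f$ is *epi-usc* at $x_0$ if for every $V\in N(x_0)$,

$$\limsup_{p\to p_0}\ \inf_{x\in V}f(p,x)\le f(p_0,x_0).$$

A multifunction $\Theta$ from $P$ to $X$ is *closed at* $p_0$ if

$$\Theta(p_0)=\bigcap_{U\in N(p_0)}\operatorname{cl}\Theta(U),\qquad\text{where } \Theta(U):=\bigcup_{p\in U}\Theta(p).$$

A nonempty set $M$ is a *complete local minimizing set* (CLM set) for $f(p,\cdot)$ with respect to an open set $G$ if $M\subset G$ and $M$ is the set of all minimizers of $f(p,\cdot)$ over $\operatorname{cl}G$.

We need only the three standard facts below. Part (ii) is the tube lemma [7, Lemma 26.8]. Part (iii) is the Weierstrass theorem, with the level-set proof found, for example, in [8].

LEMMA 2.2: *Let $K$ be a nonempty compact space.*

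(i) *For any $\alpha:P\to[-\infty,+\infty]$, the function $u(p):=\limsup_{q\to p}\alpha(q)$ is usc, and $u\ge\alpha$.*

(ii) *An open subset of $P\times K$ that contains $\{p_0\}\times K$ contains $U\times K$ for some $U\in N(p_0)$.*

(iii) *The minimizers of an lsc function $h:K\to(-\infty,+\infty]$ form a nonempty compact set.*

PROOF: (i) If $u(p)<t$, then $\sup_U\alpha<t$ for some open $U\ni p$, and so $u<t$ on $U$. Also $u(p)\ge\alpha(p)$, since $p$ lies in each of its neighborhoods.

(ii) Cover $\{p_0\}\times K$ by finitely many open boxes $U_i\times V_i$ inside the given set, each with $p_0\in U_i$, and take $U=\bigcap_iU_i$.

(iii) The minimizers form the intersection of the sets $\{x\mid h(x)\le h(y)\}$, $y\in K$. These are nonempty closed subsets of $K$, totally ordered by inclusion. ∎

## 3. Persistence of local minimizing sets.

Fix an open set $G\subset X$, and put

$$K:=\operatorname{cl}G,\qquad \theta(p):=\inf_{x\in K}f(p,x),\qquad \Theta(p):=\{x\in K\mid f(p,x)=\theta(p)\}.$$

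THEOREM 3.1 (Robinson): *Suppose that $K$ is compact, that the restriction of $f$ to $P\times K$ is lsc, that $\Theta(p_0)\subset G$, and that $f$ is epi-usc at some $x_0\in\Theta(p_0)$. Then:*

(a) *$\Theta$ is closed at $p_0$.*

(b) *The extended-real-valued function $\theta$ is continuous at $p_0$.*

(c) *For all $p$ near $p_0$, $\Theta(p)$ is a nonempty compact CLM set for $f(p,\cdot)$ with respect to $G$.*

(d) *Unless $G$ is closed and $f(p_0,\cdot)\equiv+\infty$ on $G$, the value $\theta(p_0)$ is finite and the restriction of $f(p,\cdot)$ to $K$ is proper for all $p$ near $p_0$.*

PROOF: Let $u(p):=\limsup_{q\to p}\theta(q)$. Taking $V=G$ in the definition of epi-usc gives

$$\theta(p_0)\le u(p_0)\le\limsup_{p\to p_0}\ \inf_{x\in G}f(p,x)\le f(p_0,x_0)=\theta(p_0).\tag{3.1}$$

Thus $u(p_0)=\theta(p_0)$; that is, $\theta$ is usc at $p_0$. The set

$$Z:=\{(p,x)\in P\times K\mid f(p,x)\le u(p)\}$$

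is closed, because its complement in the closed set $P\times K$ is the union over real $t$ of the relatively open sets where $f(p,x)>t>u(p)$. It contains the graph of $\Theta$, and its section at $p_0$ is exactly $\Theta(p_0)$. Hence if $x\notin\Theta(p_0)$, some neighborhood $U\times V$ of $(p_0,x)$ misses $Z$, so that $x\notin\operatorname{cl}\Theta(U)$. This proves (a), the other inclusion being trivial.

Now take any real $a<\theta(p_0)$. The two relatively open sets

$$(P\times K)\setminus Z\qquad\text{and}\qquad\{(p,x)\in P\times G\mid f(p,x)>a\}\tag{3.2}$$

cover $\{p_0\}\times K$: the point $(p_0,x)$ lies in the second if $x\in\Theta(p_0)$, and in the first otherwise. By the tube lemma they cover $U\times K$ for some $U\in N(p_0)$.

Let $p\in U$. By the Weierstrass theorem, $\Theta(p)$ is nonempty and compact. For each $x\in\Theta(p)$ the pair $(p,x)$ lies in $Z$, hence in the second set of (3.2). Therefore

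$$\Theta(p)\subset G\qquad\text{and}\qquad\theta(p)>a.$$

The inclusion proves (c). Since $a<\theta(p_0)$ was arbitrary, the inequality and (3.1) prove (b).

Finally, if $\theta(p_0)=+\infty$ then $K=\Theta(p_0)\subset G$, which is the case excluded in (d). Otherwise $\theta(p_0)=f(p_0,x_0)$ is finite, and $\theta(p)<+\infty$ near $p_0$ by (3.1). This proves (d). ∎

Each hypothesis of Theorem 3.1 is among those of [10, Th. 4.3], and (a)–(d) comprise all the conclusions of that theorem. Robinson also assumes that $X$ is locally compact, that $\Theta(p_0)$ is compact, that $f$ is epi-lower semicontinuous at the points of $K$, and that $f(p_0,\cdot)$ is proper.

Under the last of these assumptions, the exception in (d) requires $G$ to be open, closed, nonempty and different from $X$. It therefore cannot occur if $X$ is connected, and in particular if $X=\mathbb R^n$. Nor can it occur, in any space, if minimizers are understood to have finite value. Under a literal reading in a general space, however, the exception is necessary.

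EXAMPLE 3.2: Let $P=\{p_0\}$, let $X=\{0,1\}$ be discrete, and let $G=\{0\}$. Put $f(p_0,0)=+\infty$ and $f(p_0,1)=0$. Then $\Theta(p_0)=G$ and all the hypotheses of [10, Th. 4.3] hold, but $\theta(p_0)=+\infty$. The step that fails is the inference from $\Theta(p_0)\subset G$ to $\theta(p_0)<+\infty$ in the proof of [10, Prop. 4.2].

Whenever the exception occurs, both assertions of (d) fail at $p_0$ itself. Thus Theorem 3.1 establishes each of Robinson's conclusions in every case in which it is true.

## 4. How the proof compares with earlier ones.

Robinson adds an indicator function to $f$, transfers the semicontinuity hypotheses to the sum, and applies three results on global minimization [10, Props. 3.1–3.3 and 4.2]. Besides the Weierstrass theorem he uses two compactness arguments: a finite covering to bound $\theta$ from below, and a finite intersection argument on the boundary of $G$ to keep the minimizers inside. In the proof above, the choice $V=G$ replaces the transfer of hypotheses, and (3.2) replaces both compactness arguments. Since $f$ is compared with $u$ and nothing is subtracted, infinite values need no separate treatment in (a)–(c).

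The later proofs of Berge type in [5, Ths. 3–5] and [6, Th. 1.4] allow noncompact feasible sets in Hausdorff spaces, so their scope differs from ours. They keep the same division of work. Lower semicontinuity of the value is proved first, and continuity of the value then serves as an input to a second theorem about the minimizers. Our proof needs no such first stage.

The shortest alternative we know is to adapt the familiar subsequence argument for convergence of minima under epi-convergence; see [1] and [4, Ch. 7] for that theory. It too treats values and minimizers together. In general spaces it requires selecting a net of minimizers and extracting a convergent subnet. The resulting statement about nets must then be converted into each of (a), (b) and (c). The proof above has no selection, extraction or conversion, since the tube lemma supplies the required neighborhood directly.

The same proof also gives upper semicontinuity of $\Theta$ at $p_0$ in Berge's sense, under the hypotheses of Theorem 3.1. Given an open set $W\supset\Theta(p_0)$, replace $G$ by $G\cap W$ in (3.2) to obtain $\Theta(p)\subset W$ for all $p$ near $p_0$.
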